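# A Short Proof of the Generalized Graph Drawing Theorem by Exchanging Coefficients and Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian representations in reinforcement learning can be learned by minimizing a weighted sum of quadratic forms over orthonormal vectors. Wang et al. (2021) showed that strictly decreasing weights make the ordered eigenvectors the only minimizer, up to sign. Their proof passes through an auxiliary result on doubly stochastic matrices, and the shorter classical proofs pass through results on partial sums or permutations. We give a proof that needs no such result. After one shift of the spectrum, the optimality gap for $d$ vectors equals a sum of squares plus the optimality gap of a problem with $d-1$ vectors, in which coefficients and eigenvalues have changed places. Induction then gives optimality and uniqueness together. The argument covers both the discrete and the continuous theorem, and it does not need their span assumption when the $d$ smallest eigenvalues are simple.

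## 1. Introduction

The Laplacian representation describes each state of a reinforcement learning (RL) environment by its entries in the first $d$ eigenvectors of the Laplacian of the transition graph. It has been used for value approximation (Mahadevan, 2005), option discovery (Machado et al., 2017) and reward shaping (Wu et al., 2019). In large environments the eigenvectors have to be learned from an objective. The generalized graph drawing objective of Wang et al. (2021) is justified by their main theorem, which says that its minimizer consists of the individual eigenvectors in the right order.

However, the usual proofs of this fact are indirect. The original proof establishes a lemma on blocks of a doubly stochastic matrix, telescopes the eigenvalue differences, reorders a triple sum, and then treats uniqueness by contradiction. Matrix analysis offers shorter routes, but each first solves a different problem: it proves Fan's inequality for every partial sum, or it reduces the minimization to permutations and then sorts them.

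We observe that the problem can instead be reduced to a smaller copy of itself. The objective is symmetric between two sets of data: the coefficients with the unknown vectors, and the eigenvalues with the eigenvectors. Shifting the $d$-th eigenvalue to zero leaves $d-1$ negative eigenvalues, and their absolute values can serve as the coefficients of a new problem. The whole proof is one identity and an induction, and its only input is the eigendecomposition of a symmetric matrix.

Sec. 2 fixes notation and states the theorem, and Sec. 3 proves it in full. Sec. 4 works through an example and compares the proof with existing ones. Sec. 5 discusses earlier work and Sec. 6 concludes. The Appendix treats continuous state spaces and an error bound.

## 2. Background

### 2.1. Laplacian Representation

Let $L$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\le\cdots\le\lambda_n$ and corresponding orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_n$. For every $\mathbf u\in\mathbb R^n$,

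$$
\mathbf u^\top L\mathbf u=\sum_{j=1}^n\lambda_j(\mathbf u^\top\mathbf e_j)^2. \tag{1}
$$

An eigenvalue is *simple* if it occurs only once in the list. In RL, $n$ is the number of states, $L$ is the graph Laplacian, and state $s$ is represented by $(\mathbf e_1[s],\dots,\mathbf e_d[s])$ for some $d\le n$. We use no property of $L$ other than symmetry.

### 2.2. Generalized Graph Drawing

Given coefficients $c_1,\dots,c_d$, consider

$$
\min_{\mathbf u_1,\dots,\mathbf u_d}\ \sum_{i=1}^d c_i\,\mathbf u_i^\top L\mathbf u_i
\qquad\text{s.t.}\quad \mathbf u_i^\top\mathbf u_j=\delta_{ij}\ \text{ for all } i,j. \tag{2}
$$

Equal coefficients give the spectral graph drawing objective (Koren, 2005; Wu et al., 2019), whose value depends only on the span of the $\mathbf u_i$. Decreasing coefficients remove this ambiguity.

**Theorem 1** (Wang et al., 2021). *Let $\lambda_1<\cdots<\lambda_d$ and $c_1>\cdots>c_d>0$, and restrict each $\mathbf u_i$ to $\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_d\}$. Then the minimum of problem (2) is $\sum_{i=1}^d c_i\lambda_i$, and it is attained exactly when $\mathbf u_i=\pm\mathbf e_i$ for every $i$.*

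## 3. Method

Define the *gap* of a matrix $L$, coefficients $c_1,\dots,c_d$ and orthonormal vectors $\mathbf u_1,\dots,\mathbf u_d$ by

$$
g=\sum_{i=1}^d c_i\left(\mathbf u_i^\top L\mathbf u_i-\lambda_i\right).
$$

Our induction lowers the number of vectors while keeping the ambient space. We therefore state the result with no restriction on the span.

**Theorem 2.** *Let $L$ be a real symmetric matrix whose $d$ smallest eigenvalues are simple, let $c_1>\cdots>c_d>0$, and let $\mathbf u_1,\dots,\mathbf u_d$ be orthonormal. Then $g\ge0$, and $g=0$ only if $\mathbf u_i=\pm\mathbf e_i$ for every $i$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Replacing $L$ by $L-\lambda_dI$ changes neither $g$ nor the eigenvectors, so assume $\lambda_d=0$. Then $\lambda_j<0$ for $j<d$ and $\lambda_j>0$ for $j>d$.

Put $M=-\sum_{i=1}^d c_i\mathbf u_i\mathbf u_i^\top$. Expanding $g$ by Eqn. (1) and collecting the terms with each $\lambda_j$ gives

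$$
g=\underbrace{\sum_{j<d}(-\lambda_j)\left(\mathbf e_j^\top M\mathbf e_j+c_j\right)}_{g'}
\;+\;\underbrace{\sum_{j>d}\lambda_j\sum_{i=1}^d c_i(\mathbf u_i^\top\mathbf e_j)^2}_{r}. \tag{3}
$$

The matrix $M$ has eigenvalues $-c_1<\cdots<-c_d$ with eigenvectors $\mathbf u_1,\dots,\mathbf u_d$, and its other eigenvalues are $0$. So $g'$ is the gap of the matrix $M$, the coefficients $-\lambda_1>\cdots>-\lambda_{d-1}>0$ and the vectors $\mathbf e_1,\dots,\mathbf e_{d-1}$. By induction $g'\ge0$. Every term of $r$ is nonnegative, so $g\ge0$.

If $g=0$, then $g'=r=0$. By induction, $g'=0$ gives $\mathbf e_j=\pm\mathbf u_j$ for $j<d$, and hence $\mathbf u_d\perp\mathbf e_j$ for $j<d$. From $r=0$ we get $\mathbf u_d\perp\mathbf e_j$ for $j>d$. Thus $\mathbf u_d=\pm\mathbf e_d$ as well. $\square$

*Proof of Theorem 1.* Write the $\mathbf u_i$ in the basis $\mathbf e_1,\dots,\mathbf e_d$ and apply Theorem 2 to the $d\times d$ matrix $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Conversely, $\mathbf u_i=\pm\mathbf e_i$ gives $g=0$. $\square$

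This deduction does not involve $\lambda_{d+1}$. In particular, it covers the case $\lambda_d=\lambda_{d+1}$, which Theorem 1 allows.

## 4. Analysis

The proof of Theorem 1 is now complete. This section illustrates the induction, examines the assumptions, and identifies the steps that are saved.

### 4.1. An Example

Unrolling the induction writes $g$ as a positive combination of squares. Take the path on three states, whose Laplacian has spectrum $(0,1,3)$, and the coefficients $(3,2,1)$. Write $a_{ij}=(\mathbf u_i^\top\mathbf e_j)^2$.

| Vectors | Coefficients | Eigenbasis | Shifted spectrum | Remainder $r$ |
|---|---|---|---|---|
| $\mathbf u_1,\mathbf u_2,\mathbf u_3$ | $3,2,1$ | $\mathbf e_1,\mathbf e_2,\mathbf e_3$ | $-3,-2,0$ | $0$ |
| $\mathbf e_1,\mathbf e_2$ | $3,2$ | $\mathbf u_1,\mathbf u_2,\mathbf u_3$ | $-1,0,1$ | $3a_{31}+2a_{32}$ |
| $\mathbf u_1$ | $1$ | $\mathbf e_1,\mathbf e_2,\mathbf e_3$ | $0,1,3$ | $a_{12}+3a_{13}$ |

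On every orthonormal triple, the objective therefore equals $5+3a_{31}+2a_{32}+a_{12}+3a_{13}$. Both the minimum and the minimizers can be read from this expression.

### 4.2. Role of the Assumptions

Wang et al. (2021) check their span assumption experimentally. By Theorem 2, it can be dropped whenever $\lambda_d<\lambda_{d+1}$. If $\lambda_d=\lambda_{d+1}$, uniqueness fails without it, since $\mathbf e_{d+1}$ can replace $\mathbf e_d$.

Strict inequalities matter only for uniqueness. With weak inequalities throughout, the same induction gives $g\ge0$ for every symmetric $L$ and all $c_1\ge\cdots\ge c_d\ge0$. Taking all $c_i=1$ yields the inequality $\sum_{i\le d}\mathbf u_i^\top L\mathbf u_i\ge\sum_{i\le d}\lambda_i$ of Fan (1949). That inequality is thus a consequence of the argument and is not used in it.

### 4.3. Comparison with Existing Proofs

Theorem 1 follows at once from the equality case of the symmetric trace inequality (Theobald, 1975), but that result contains the whole difficulty. A fair comparison counts what each route must establish, starting from the eigendecomposition.

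| Route | What must be established |
|---|---|
| Wang et al. (2021) | Double stochasticity of $(a_{ij})$; the block-sum lemma; telescoping and reordering a triple sum; a bound on each resulting coefficient; the equality analysis |
| Partial sums (Fan, 1949; see Liang et al., 2021) | Row and column sums of $(a_{ij})$; Fan's inequality for each $k\le d$; summation by parts; recovery of the vectors from equality in all partial sums |
| Extreme points (as in Hoffman & Wielandt, 1953) | Double stochasticity; Birkhoff's theorem; the strict rearrangement inequality |
| Critical points (Brockett, 1991) | Existence of a minimizer by compactness; differentiation along rotations, to show that it consists of eigenvectors; the strict rearrangement inequality |
| Sec. 3 | Eqn. (3); an induction that carries the equality case with it |

The partial-sum and critical-point routes are the shortest complete ones we know. Each joins a statement about matrices to a separate argument about ordered sequences. The proof in Sec. 3 has no such second argument, because the order of the sequences is used only to recognize the induction hypothesis. Eqn. (3) is a regrouping of terms, and the only estimate is that squares are nonnegative.

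## 5. Related Works

In RL, Wu et al. (2019) made graph drawing suitable for stochastic training, and Wang et al. (2021) introduced the decreasing coefficients. Gomez et al. (2024) study the penalized objective used in practice and replace it with an augmented Lagrangian. Our proof concerns the constrained problem and makes no claim about training dynamics. Ryu et al. (2024) obtain ordered singular functions from a positive combination of nested low-rank objectives, in the spirit of the partial-sum route.

The statement of Theorem 2 is classical, and our contribution is only the proof. It belongs to the family of trace inequalities of von Neumann (1937), Fan (1949) and Theobald (1975); see Mirsky (1975) for an elementary treatment of von Neumann's inequality. In optimization, objective (2) is called the Brockett cost (Brockett, 1991). Liang et al. (2021) characterize its minimizers in greater generality, using majorization and interlacing. In quantum mechanics, the inequality is the ensemble variational principle of Gross et al. (1988), for which Ding et al. (2024) give error bounds.

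Two ingredients of our proof come from this literature. Splitting the spectrum by the sign of $\lambda_j-\lambda_d$ is the usual device for proving Fan's inequality. The matrix $-M$ is, up to normalization, the ensemble density matrix of Gross et al., and the symmetric form $-\mathrm{tr}(LM)$ of the objective is the starting point of the trace inequalities. What we add is to alternate the shift with the exchange of the two matrices, so that the theorem reduces to itself. We are not aware of this induction in earlier work, although the literature on these inequalities is large.

## 6. Conclusion

The generalized graph drawing problem contains a smaller copy of itself, with coefficients and eigenvalues exchanged. This gives a proof of the theorem of Wang et al. (2021) from a single identity, uniqueness included. It also shows directly that their span assumption can be replaced by a spectral gap after $\lambda_d$.

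## A. Continuous State Spaces

Let $\mathscr L$ be a linear operator on a real Hilbert space, with orthonormal eigenfunctions $e_1,\dots,e_d$ and eigenvalues $\lambda_1<\cdots<\lambda_d$. Case (a) below is the continuous theorem of Wang et al. (2021), which places no sign condition on the coefficients. Case (b) is the version without the span assumption.

**Theorem 3.** *Let $c_1>\cdots>c_d$ and let $f_1,\dots,f_d$ be orthonormal. Suppose that either*

*(a) every $f_i$ lies in $\mathrm{span}\{e_1,\dots,e_d\}$, or*

*(b) $c_d>0$, $\mathscr L$ is bounded and self-adjoint, and $\langle w,\mathscr Lw\rangle>\lambda_d\langle w,w\rangle$ for every nonzero $w$ orthogonal to $e_1,\dots,e_d$.*

*Then $\sum_i c_i\langle f_i,\mathscr Lf_i\rangle\ge\sum_i c_i\lambda_i$, with equality exactly when $f_i=\pm e_i$ for every $i$.*

*Proof.* Equality clearly holds when $f_i=\pm e_i$ for every $i$.

(a) On the span, $\mathscr L$ has the matrix $\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The $f_i$ form an orthonormal basis of this space, so computing the trace gives $\sum_i\langle f_i,\mathscr Lf_i\rangle=\sum_i\lambda_i$. Adding a common constant to the $c_i$ therefore leaves the gap unchanged. We may thus assume $c_d>0$ and apply Theorem 2.

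(b) Let $V$ be the finite-dimensional span of all the $e_i$ and $f_i$, and let $P$ be the orthogonal projection onto $V$. The operator $L=P\mathscr L|_V$ is symmetric, has the same quadratic form as $\mathscr L$ on $V$, and satisfies $Le_i=\lambda_ie_i$. Its eigenvalues on the orthogonal complement of the $e_i$ in $V$ exceed $\lambda_d$ by hypothesis. Hence Theorem 2 applies to $L$. $\square$

## B. An Error Bound from the Same Induction

The proof of Wang et al. (2021) yields a lower bound on the gap along the way. The short proof retains this information. Let

$$
D_k=k-\sum_{i,j\le k}(\mathbf u_i^\top\mathbf e_j)^2=\sum_{i\le k}\sum_{j>k}(\mathbf u_i^\top\mathbf e_j)^2
$$

be the sum of the squared distances from $\mathbf u_1,\dots,\mathbf u_k$ to $\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. Their bound is the case $n=d$ of the following.

**Proposition 4.** *Under the hypotheses of Theorem 2, and with $c_{d+1}=0$,*

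$$
g\ \ge\sum_{k=1}^{\min(d,\,n-1)}(c_k-c_{k+1})(\lambda_{k+1}-\lambda_k)\,D_k .
$$

*Proof.* Follow the induction of Theorem 2, with $\lambda_d=0$. The smaller problem has coefficients $-\lambda_1,\dots,-\lambda_{d-1}$, followed by $0=-\lambda_d$, and its first $d$ eigenvalues are $-c_1,\dots,-c_d$. For $k<d$, passing to this problem swaps the factors $c_k-c_{k+1}$ and $\lambda_{k+1}-\lambda_k$. It preserves $D_k$, whose first expression is symmetric in the two families of vectors. By induction, $g'$ is at least the sum of the terms with $k<d$.

If $d=n$, there are no other terms. If $d<n$, Eqn. (3) gives $r\ge c_d\lambda_{d+1}D_d$, which is the term with $k=d$. $\square$
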